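# Universal adaptation in the Gaussian sequence framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a single estimator of the mean of a Gaussian sequence which is asymptotically minimax, with the exact constant, over every parameter set that is stable when coefficients are shrunk or moved to earlier positions. No regularity is required of the set, and the convergence is uniform over all such sets. This covers all ellipsoids and all $l_p$-bodies, and the same estimator is exactly minimax over all Besov bodies. The proof also gives an asymptotic formula for the minimax risk. We then turn to a much richer family, defined by the symmetries of the dyadic tree. Over every set of this family, selection of a subtree with a linear penalty is minimax up to a universal constant, and no estimator can bring that constant down to one. Finally we determine the minimax risk over the borderline Besov bodies, a case left open by Birgé and Massart.

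## 1. Introducing adaptation without a scale of classes

### 1.1. The problem

We observe

$$Y_i=s_i+\varepsilon\xi_i,\qquad i\ge1, \tag{1.1}$$

where $s\in l_2$ is unknown, $\varepsilon$ is known and the $\xi_i$ are i.i.d. standard normal. The minimax risk over a nonempty set $\mathcal T\subset l_2$ is

$$R_M(\mathcal T,\varepsilon)=\inf_{\hat s}\sup_{s\in\mathcal T}\mathbb E_s\|\hat s-s\|^2 .$$

An adaptive estimator comes close to this value for many sets $\mathcal T$ at once.

Birgé and Massart (2001), hereafter BM, obtain such estimators by model selection. Their main examples are the $l_p$-bodies

$$\mathcal E(p,a)=\Big\{s:\sum_i|s_i/a_i|^p\le1\Big\},\qquad a_1\ge a_2\ge\cdots .$$

They design one strategy for $p\ge2$, a second for $l_p$-balls and a third for Besov bodies. General $l_p$-bodies with $p<2$ remain out of reach in their Sect. 6.3.5, where even the case of logarithmically decreasing $a_i$ is left open. Mixing strategies does not settle the matter, since it charges a weight to each class and the $l_p$-bodies are indexed by an arbitrary sequence.

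We ask whether the classes need to be listed at all. Can one estimator be minimax over every set with some qualitative invariance, and can it even attain the exact constant?

### 1.2. Three families of parameter sets

We view the indices as the nodes of a binary tree, in which $i$ has children $2i$ and $2i+1$. Level $j$ is $\{2^j,\dots,2^{j+1}-1\}$. The *swap* at node $v$ is the isometry of $l_2$ which changes the sign of coordinate $v$ and exchanges the two branches below $v$. In the Haar basis, it exchanges the two halves of a dyadic interval. A set is *solid* if, together with $s$, it contains every $t$ such that $|t_i|\le|s_i|$ for all $i$.

**Definition 1.** *A nonempty set $\mathcal T\subset l_2$ is*

- monotone *if it contains $t$ whenever there are $s\in\mathcal T$ and an injection $\phi$, defined on the support of $t$, with $\phi(i)\ge i$ and $|t_i|\le|s_{\phi(i)}|$;*
- level-symmetric *if it is solid and invariant under the permutations which preserve each level;*
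- homogeneous *if it is invariant under all swaps and is either solid, or closed, convex and symmetric about $0$.*

Monotonicity says that a signal stays in the class when its coefficients become smaller or come earlier. All $l_p$-bodies, $0<p\le\infty$, are monotone. So is every solid permutation-invariant subset of $\mathbb R^N$, for instance a sparsity class, a weak $l_p$-ball or an Orlicz ball. Arbitrary unions and intersections of monotone sets are monotone.

Besov bodies, with any indices and any weights on the levels, are level-symmetric.

Homogeneous sets include the level-symmetric ones, and they can also express relations between levels. Examples are Triebel–Lizorkin bodies, Carleson conditions and tree-sparse classes. In the Haar basis, they include every closed ball of a seminorm which is unchanged when the halves of a dyadic interval are exchanged.

### 1.3. What can be achieved

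Here is a simplified form of our main result.

**Theorem 1.** *There is an explicit estimator $\tilde s$, depending only on $Y$ and $\varepsilon$, such that*

$$\lim_{u\to\infty}\ \sup_{\mathcal T}\ \frac{\sup_{s\in\mathcal T}\mathbb E_s\|\tilde s-s\|^2}{R_M(\mathcal T,\varepsilon)}=1,$$

*where $\mathcal T$ runs over all monotone or level-symmetric sets with $u\varepsilon^2\le R_M(\mathcal T,\varepsilon)<\infty$.*

One may take for $\mathcal T$ the smallest monotone set containing the true $s$. A statistician who is given that set has asymptotically no advantage, in the minimax sense, over one who is given nothing.

Together with Theorems 3 and 4 below, this determines the price of adaptation for each family.

| Family of sets | Best uniform ratio to the minimax risk, for large $R_M/\varepsilon^2$ |
|---|---|
| monotone or level-symmetric | tends to one |
| homogeneous | bounded, but bounded away from one |
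| solid | infinite |

The last line is classical. A coordinate subspace of dimension $D$ has minimax risk $D\varepsilon^2$, while the union of all of them has infinite minimax risk.

### 1.4. Some earlier work

Exact asymptotic minimax risks were found by Pinsker (1980) for ellipsoids and by Donoho and Johnstone (1994b, 1998) for $l_p$-balls and Besov bodies. Exact adaptation over ellipsoids is due to Efroimovich and Pinsker (1984); see Cavalier and Tsybakov (2001) for general monotone weights. Among classes which require nonlinear estimators, exact adaptation was obtained by Zhang (2005) for Besov bodies with $\alpha>1/p-1/2$, and by Abramovich et al. (2006) and Jiang and Zhang (2009) for ranges of $l_p$-balls. Neykov (2022, 2026) treats general convex sets and balls of symmetric norms, at the level of rates and with the set known.

The closest work is Zhang (2005). Like him, we combine thresholding with empirical Bayes estimation on blocks, and we use the benchmark of Robbins (1951). The regret bounds of that theory contain additive terms which grow with the block size and depend on the tails of the signal. To treat arbitrary classes we need an error that is relative to the minimax risk of each block, whatever the signal, together with a lower bound of the same generality.

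Splitting a Gaussian observation by adding noise, and using slowly growing blocks, are devices found in Nemirovski (2000). Learning a Bayes rule by regressing one copy of the data on another is the idea of Ignatiadis et al. (2023).

Selection of a subtree is the pruning step of CART (Breiman et al., 1984; Donoho, 1997). Its performance on Besov classes is known (see Cohen et al., 2001, for the approximation theory, and Akakpo, 2012). Its risk bound is a case of BM's theorem. Our contribution there is a matching lower bound for every signal.

### 1.5. Plan of the paper

Section 2 constructs $\tilde s$ and proves the main result. Section 3 deals with homogeneous sets, and Sect. 4 shows that exact adaptation is impossible for them. Section 5 computes the minimax risk of the borderline Besov bodies.

The letters $C$ and $c$ denote positive universal constants which may change from line to line. Our three families are stable under dilation, so all proofs are written for $\varepsilon=1$.

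## 2. An exactly adaptive estimator

### 2.1. The construction

Level $0$ forms one block. Level $j\ge1$ is cut into the $j$ blocks

$$\{i:\ 2^{j+l/j}\le i<2^{j+(l+1)/j}\},\qquad 0\le l<j .$$

The blocks are treated separately. Let $B$ be a block of size $n$, and set $\ell=\lceil\log 3n\rceil$, $\theta=s_B/\varepsilon$ and $y=Y_B/\varepsilon$. Draw an independent standard Gaussian vector $\zeta\in\mathbb R^n$ and put

$$U=y+\zeta/\sqrt\ell,\qquad V=y-\sqrt\ell\,\zeta .$$

These vectors are independent, with mean $\theta$. Their coordinates have variances $\sigma^2=1+1/\ell$ and $1+\ell$ respectively. Let

$$\eta(u)=\operatorname{sgn}(u)(|u|-\sigma\lambda)_+,\qquad \lambda^2=2\ell+6\log\ell .$$

Real functions are applied to vectors coordinate by coordinate.

Divide $[-\ell^2,\ell^2)$ into half-open intervals of length $h=\ell^{-3}$. With the two remaining half-lines, this gives $2\ell^5+2$ *cells*. Let $S_U$ be the space of vectors $g(U)$, where $g$ is constant on each cell, and let $\Pi$ be the orthogonal projection onto $S_U$. We define $\tilde s_B=\varepsilon\tilde\theta$, where

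$$\tilde\theta=\eta(U)+Z\,\mathbb 1_{\{\|Z\|>\ell^4\}},\qquad Z=\Pi\big(V-\eta(U)\big). \tag{2.1}$$

Given $U$, the second term of $\tilde\theta$ is a penalized projection estimator in the sense of BM, with models $\{0\}$ and $S_U$ and penalties $0$ and $\ell^8$. Computing it only requires averaging within cells. The randomization can be removed by taking the conditional expectation given $Y$, which does not increase the risk.

### 2.2. The main result

For $x\in\mathbb R^n$, let

$$\beta(x)=\inf_{f\text{ odd}}\ \mathbb E\|f(x+\xi)-x\|^2 .$$

This is $n$ times the one-dimensional Bayes risk of the symmetrized empirical distribution of $x$. The *ideal risk* at $s$ is $R_I(s,\varepsilon)=\varepsilon^2\sum_B\beta(s_B/\varepsilon)$.

**Theorem 2.** *Let $\mathcal T$ be monotone or level-symmetric, with $R_M(\mathcal T,\varepsilon)=M\varepsilon^2<\infty$. Set $\delta(M)=1+M/\log^{1/4}(2+M)$. Then*

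$$\sup_{s\in\mathcal T}\mathbb E_s\|\tilde s-s\|^2\le R_M(\mathcal T,\varepsilon)+C\varepsilon^2\delta(M) \tag{2.2}$$

*and*

$$\Big|R_M(\mathcal T,\varepsilon)-\sup_{s\in\mathcal T}R_I(s,\varepsilon)\Big|\le C\varepsilon^2\delta(M). \tag{2.3}$$

Theorem 1 follows from (2.2). Formula (2.3) reduces the exact asymptotic minimax risk of every such set to an optimization involving only one-dimensional Bayes risks.

*Remark.* The example $\mathcal T=\{0\}$ shows that an additive term of order $\varepsilon^2$ is unavoidable in (2.2). The exponents in the construction were chosen to keep the proof short. They are not meant for numerical use, and we do not claim that the remainder is optimal.

### 2.3. Three elementary lower bounds

For $\theta\in\mathbb R^n$, let $\mathcal O(\theta,N)$ be the set of $x\in\mathbb R^N$ for which some injection $\phi$ from the support of $x$ into $\{1,\dots,n\}$ satisfies $|x_i|\le|\theta_{\phi(i)}|$. Let $\rho(\theta,N)$ be the minimax risk over this set, and put

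$$\beta^\star(\theta)=\sup\{\beta(x):\ |x_i|\le|\theta_i|\text{ for all }i\}.$$

Since $\beta$ is permutation invariant, $\beta^\star(\theta)$ is also the supremum of $\beta$ over $\mathcal O(\theta,n)$.

We shall use two additivity properties. By its definition, $\beta$ is superadditive under concatenation of vectors. The minimax risk over a compact set is the supremum of the Bayes risks, so minimax risks add over products of compact sets. For this fact, van Trees' inequality and the thresholding bound (2.6), see Johnstone (2019).

**Lemma 1.** *Let $a\ge0$ and $\ell\ge1$.*

*(i) Both $\beta(a)$ and $\rho(a,1)$ are at least $a^2(1-a^2)$.*

*(ii) In dimension $N\ge2$, both $\beta(a,0,\dots,0)$ and $\rho(a,N)$ are at least $a^2\,\mathbb P[a+\xi_1<\max_{2\le i\le N}\xi_i]$.*

*(iii) The minimax risk over $[-\ell,\ell]^N$ is at least $N(1-\pi^2/\ell^2)$. This cube contains a point $x$ with $\beta(x)\ge N(1-\pi^2/\ell^2)-16\ell^3$.*

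*Proof.* In (i), both quantities dominate the Bayes risk of the uniform prior on $\{\pm a\}$. That risk equals $a^2(1-\mathbb E\tanh(a^2+a\xi))$, and $\tanh$ is odd and 1-Lipschitz.

In (ii), both dominate the Bayes risk of a spike of height $a$ at a uniformly distributed position. If $p_i$ are the posterior probabilities of the positions, that risk is $a^2(1-\mathbb E\sum p_i^2)\ge a^2(1-\mathbb E\max p_i)$. Moreover $\mathbb E\max p_i$ is the probability that the largest observation is at the true position.

In (iii), the prior with density $\ell^{-1}\cos^2(\pi t/2\ell)$ on $[-\ell,\ell]$ has Bayes risk at least $1-\pi^2/\ell^2$, by van Trees' inequality. Cut $[-\ell,\ell]$ into $N$ intervals of equal prior mass and take one $x_i$ in each. In the definition of $\beta(x)$ we may assume $|f|\le\ell$. Then $t\mapsto\mathbb E(f(t+\xi)-t)^2$ is $8\ell^2$-Lipschitz on $[-\ell,\ell]$. Replacing its value at each $x_i$ by its prior mean over the corresponding interval changes the sum by at most $16\ell^3$. □

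### 2.4. The performance on one block

**Proposition 1.** *For every $\theta\in\mathbb R^n$ and every integer $n'\ge(1-\ell^{-1/2})n$,*

$$\max\big\{\mathbb E\|\tilde\theta-\theta\|^2,\ \beta(\theta)\big\}\le(1+C\ell^{-1/4})\min\big\{\rho(\theta,n'),\ \beta^\star(\theta)\big\}+C\ell^{-3}.$$

*Proof.* *Step 1. The effect of selection.* Write $Z=\mu+W$, with $\mu=\Pi(\theta-\eta(U))$ and $W=\Pi(V-\theta)$. Given $U$, the variable $\|W\|^2/(1+\ell)$ is chi-square with at most $2\ell^5+2$ degrees of freedom. Hence $\mathbb E\|W\|^{12}\le C\ell^{36}$.

The loss of $\tilde\theta$ is the squared distance $d^2(\theta-\eta(U),S_U)$ plus a second term. That term equals $\|W\|^2$ if $\|Z\|>\ell^4$ and $\|\mu\|^2$ otherwise, so it never exceeds $(\ell^4+\|W\|)^2$. Thus

$$\mathbb E\|\tilde\theta-\theta\|^2\le\mathbb E\,d^2(\theta-\eta(U),S_U)+C\ell^8. \tag{2.4}$$

The second term exceeds $\|\mu\|^2$ only if $\|W\|>\|\mu\|$ and $\|Z\|>\ell^4$, which forces $\|W\|>\ell^4/2$. This event contributes at most $(2/\ell^4)^{10}\,\mathbb E\|W\|^{12}$. Thus

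$$\mathbb E\|\tilde\theta-\theta\|^2\le\mathbb E\|\eta(U)-\theta\|^2+C\ell^{-4}. \tag{2.5}$$

The classical bound for soft thresholding, which goes back to Donoho and Johnstone (1994a), is

$$\mathbb E(\eta(U_i)-\theta_i)^2\le\sigma^2e^{-\lambda^2/2}+\min\{\theta_i^2,\ \sigma^2(1+\lambda^2)\}. \tag{2.6}$$

By (2.5) and (2.6), the left-hand side of the proposition is bounded by a function of $n$. We may therefore assume that $\ell$ exceeds a universal constant. We may also assume $n'\le n$.

By Jensen's inequality, $\beta(\theta)\le\mathbb E\|F(U)-\theta\|^2$ for every odd $F$. The rest of the proof depends on the size of $k=\sum_i(\theta_i^2\wedge1)$.

*Step 2. The case $k\le\ell^9$.* Put $a_i=|\theta_i|\wedge(\sqrt{2\ell}-2\ell^{1/4})$. Since $ne^{-\lambda^2/2}\le\ell^{-3}$, (2.5) and (2.6) bound the left-hand side by

$$(1+C\ell^{-1/4})\sum a_i^2+C\ell^{-3}.$$

We now build a point of $\mathcal O(\theta,n')$. At most $\ell^{19/2}$ of the $a_i$ exceed $\ell^{-1/4}$. Give each of them its own group of $N=\lfloor n\ell^{-10}\rfloor$ positions, completed by zeros. At least $(1-2\ell^{-1/2})n$ positions remain. Fill them with the largest of the other $a_i$, and with zeros if these run out. This retains a fraction at least $1-2\ell^{-1/2}$ of their sum of squares. By Lemma 1(i), each of these coordinates contributes at least $(1-\ell^{-1/2})a_i^2$.

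For the groups, let $z=\sqrt{2\ell}-\ell^{1/4}$. As $n\ge e^\ell/9$, we have for large $\ell$

$$(N-1)\,\mathbb P[\xi>z]\ge c\,\ell^{-11}\exp\big(\sqrt2\,\ell^{3/4}-\ell^{1/2}/2\big)\ge\ell .$$

The probability in Lemma 1(ii) is therefore at least $1-\mathbb P[\xi>\ell^{1/4}]-e^{-\ell}\ge1-1/\ell$. By additivity, both $\rho(\theta,n')$ and $\beta^\star(\theta)$ are at least $(1-3\ell^{-1/2})\sum a_i^2$. This settles the case.

*Step 3. The case $k>\ell^9$: upper bound.* Consider the intervals $(A-2\ell,A]$ with $A=3\ell,5\ell,\dots$ and $A\le\ell^2$. They are disjoint, and together they contain at most $k$ of the $|\theta_i|$. Fix $A$ whose interval contains at most $Ck/\ell$ of them, and put $\tau=A-\ell$.

Let $I_0=\{i:|\theta_i|\le A\}$ and let $I_1$ be its complement, so that $|I_1|\le k$. Obtain $I$ from $I_0$ by removing the indices of the $\ell^3$ largest $|\theta_i|$, or all indices if there are fewer. Let $G$ be the law of $\pm\theta_i$, with a fair sign and $i$ uniform in $I$. If $I$ is empty, let $G$ be the point mass at $0$.

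For the prior $G$ and noise variance $\sigma^2$, denote by $f$ the posterior mean, by $v$ the posterior variance and by $b$ the Bayes risk. Then $f$ is odd, $v$ is even, and

$$\sum_{i\in I}\mathbb E(f(U_i)-\theta_i)^2=\sum_{i\in I}\mathbb E\,v(U_i)=|I|b .$$

Set $Q=|I|b+|I_1|$. Let $F(u)=f(u)$ on $[-\tau,\tau)$ and $F(u)=u$ elsewhere.

Each event $|U_i-\theta_i|\ge\ell$ has probability at most $2e^{-\ell^2/4}$. We have $n\le e^\ell$ and $|F(U_i)-\theta_i|\le|U_i-\theta_i|+2\ell^2$, so these events contribute at most $C$ in total to the risk of $F$. Outside them, $F$ acts as the identity when $i\in I_1$, and as $f$ when $|\theta_i|\le A-2\ell$. A coordinate in the selected interval costs at most its risk under $f$ plus $\sigma^2$. The removed coordinates cost at most $4A^2\ell^3\le4\ell^7$ under $f$. Hence

$$\mathbb E\|F(U)-\theta\|^2\le Q+Ck/\ell. \tag{2.7}$$

Next we approximate $F-\eta$ by a function which is constant on cells. The points $\pm\tau$ are endpoints of cells and $\tau\ge\sigma\lambda$, so $F-\eta$ is already constant on the cells outside $[-\tau,\tau)$. For $u$ in one of the other cells, we replace $(F-\eta)(u)$ by its value at the left endpoint $\bar u$.

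We have $f'=v/\sigma^2$ and $v\le A^2$. If $|u'-u|\le h$, the posterior at $u'$ has density at most $e^{2Ah}\le e$ with respect to the posterior at $u$, so that $v(u')\le e\,v(u)$. It follows that

$$|f(u)-f(\bar u)|^2\le e\,h^2A^2v(u)\le3\ell^{-2}v(u).$$

The expected sum of these errors is at most $3\ell^{-2}|I|b+3\ell^5+C$. The three terms come from $I$, $I_0\setminus I$ and $I_1$.

Also $|\eta(u)-\eta(\bar u)|\le h\,\mathbb 1_{\{|u|>\sigma\lambda-h\}}$. The function $t\mapsto\mathbb P[|t+\sigma\xi|>\sigma\lambda-h]$ is even, has a universally bounded second derivative, and is at most $C/n$ at $0$. It is therefore at most $C/n+C(t^2\wedge1)$, and the expected squared errors due to $\eta$ sum to at most $Ch^2(1+k)$.

The total expected squared approximation error is thus at most $C\ell^{-2}(Q+k)$. With (2.4), (2.7) and the triangle inequality, we get

$$\max\big\{\mathbb E\|\tilde\theta-\theta\|^2,\ \beta(\theta)\big\}\le Q+C(Q+k)/\ell. \tag{2.8}$$

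*Step 4. The case $k>\ell^9$: lower bounds.* Apply Lemma 1(i) to the $n'$ largest of the numbers $|\theta_i|\wedge\frac12$. This shows that $\rho(\theta,n')$ and $\beta^\star(\theta)$ are at least $ck$. In view of (2.8), it suffices to prove that both are at least

$$(1-C\ell^{-1/2})Q-C\ell^3. \tag{2.9}$$

For $\beta^\star$, take $x=\theta/\sigma$ on $I$, which contributes $|I|b/\sigma^2$. On $I_1$ take the point given by Lemma 1(iii), and elsewhere take zero. Superadditivity gives (2.9).

For $\rho$, put $\gamma=1-\ell^{-1/2}$, $N=\lfloor\gamma|I|\rfloor$ and $N_1=\lfloor\gamma|I_1|\rfloor$. The set $\mathcal O(\theta,n')$ contains a copy of $\mathcal O(\theta_{I_0},N)\times[-\ell,\ell]^{N_1}$. Lemma 1(iii) takes care of the second factor.

For the first factor, rank $I_0$ by decreasing $|\theta_i|$. Draw $N$ independent uniform indices from $I$, with fair signs, to obtain a vector $X$ of law $G^{\otimes N}$. It belongs to $\mathcal O(\theta_{I_0},N)$ provided that, for every $j$, at most $j$ draws have rank at most $j$. No draw has rank at most $\ell^3$. For $j>\ell^3$, the number of such draws is binomial with mean at most $\gamma j$. By Chernoff's bound, it exceeds $j$ with probability at most

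$$e^{-j(1-\gamma)^2/2}\le e^{-\ell^2/2}.$$

Thus $X$, and with it $X/\sigma$, lies in $\mathcal O(\theta_{I_0},N)$ except with probability $ne^{-\ell^2/2}$.

The Bayes risk of $X/\sigma$ in unit noise is $Nb/\sigma^2$. Estimators over $\mathcal O(\theta_{I_0},N)$ may be taken with values in $[-A,A]^N$. Therefore

$$\rho(\theta_{I_0},N)\ge Nb/\sigma^2-4A^2n^2e^{-\ell^2/2}.$$

As $b\le\sigma^2$, this proves (2.9). □

### 2.5. Proof of Theorem 2

Write $n_B$ and $\ell_B$ for the parameters of block $B$, and $B^-$ for the block preceding it. If $B$ lies in level $j\ge1$, then $cj\le\ell_B\le Cj$ and $n_{B^-}/n_B=1+O(1/j)$. Hence $\sum_B\ell_B^{-3}<\infty$, and

$$n_{B^-}\ge(1-\ell_B^{-1/2})\,n_B$$

for all blocks beyond a fixed one. The initial blocks contribute at most $C$ to the risk and to the ideal risk, and we leave them out.

Fix $s\in\mathcal T$. If $\mathcal T$ is level-symmetric, it contains every finite product of the sets $\mathcal O(s_B,n_B)$, each placed on its own block. If $\mathcal T$ is monotone, it contains every finite product of the sets $\mathcal O(s_B,n_{B^-})$, each placed on $B^-$. In either case the minimax risks $z_B$ of the factors satisfy

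$$\sum_Bz_B\le M,\qquad z_B\le n_B\vee n_{B^-}.$$

The blocks of level at most $\frac12\log_2(2+M)$ contribute at most $C\sqrt{2+M}$ to this sum. The other blocks have $\ell_B\ge c\log(2+M)$. So $\sum_B\ell_B^{-1/4}z_B\le C\delta(M)$, and Proposition 1 gives

$$\max\big\{\mathbb E_s\|\tilde s-s\|^2,\ R_I(s,1)\big\}\le M+C\delta(M).$$

This proves (2.2) and one half of (2.3).

For the other half, let $M'=\sup_{\mathcal T}R_I(\cdot,1)$. Since $\mathcal T$ is solid, the numbers $z_B=\beta^\star(s_B)\le n_B$ have sum at most $M'$. The same argument bounds the risk of $\tilde s$ on $\mathcal T$, and hence $M$, by $M'+C\delta(M')$. As $\delta$ is increasing, (2.3) follows. □

## 3. Adaptation over homogeneous sets

### 3.1. The strategy and its performance

A *subtree* is a finite set $m$ of nodes, possibly empty, which contains the parent of each of its elements other than the root. Write $s_m$ for the vector equal to $s$ on $m$ and to zero elsewhere. Define

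$$\hat m=\operatorname*{argmin}_m\big\{-\|Y_m\|^2+10\,\varepsilon^2|m|\big\},\qquad \bar s=Y_{\hat m},$$

and

$$a(s,\varepsilon)=\inf_m\big\{\|s-s_m\|^2+\varepsilon^2|m|\big\},$$

where $m$ runs over the subtrees. On a finite tree, $\hat m$ is found in linear time by pruning from the leaves.

**Theorem 3.** *For every homogeneous or monotone set $\mathcal T$,*

$$\sup_{s\in\mathcal T}\mathbb E_s\|\bar s-s\|^2\le C\Big[\sup_{s\in\mathcal T}a(s,\varepsilon)+\varepsilon^2\Big]\le C'\big[R_M(\mathcal T,\varepsilon)+\varepsilon^2\big],$$

*where $C$ and $C'$ are universal.*

In particular, one strategy of the type studied by BM, with constant weights, is minimax over all $l_p$-bodies, up to constants which do not depend on $p$ or $(a_i)$.

The first inequality comes from Theorem 2 of BM. For constant weights $L$, that theorem assumes $\Sigma=\sum_{m\ne\emptyset}e^{-L|m|}<\infty$ and a penalty $\operatorname{pen}(m)=K\varepsilon^2|m|(1+\sqrt{2L})^2$ with $K>1$. It bounds the risk by

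$$C(K)\Big[\inf_m\{\|s-s_m\|^2+\operatorname{pen}(m)\}+\varepsilon^2\Sigma\Big].$$

There are at most $4^D$ subtrees with $D$ nodes, so we may take $L=2$ and $K=10/9$. The rest of this section proves the second inequality.

### 3.2. Random swaps and flat vectors

Given bits $\omega_v\in\{0,1\}$, finitely many of them nonzero, define an automorphism $g$ of the tree by

$$g(1)=1,\qquad g(2v+e)=2g(v)+(e+\omega_v\bmod2),\quad e\in\{0,1\}.$$

For $x\in l_2$, define $x^\omega$ by $x^\omega_{g(v)}=(-1)^{\omega_v}x_v$. This is the result of swapping at the nodes with $\omega_v=1$, deepest nodes first. Note that $g(v)$ depends only on the bits of the strict ancestors of $v$.

Call a finitely supported vector $x$ *flat* if $\|x_m\|^2\le|m|$ for every subtree $m$.

**Lemma 2.** *If $\mathcal T$ is homogeneous and $s\in\mathcal T$, there is a flat $x$ with $x/2\in\mathcal T$ and $\|x\|^2\ge a(s,1)-1$.*

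*Proof.* Take a subtree $m^\star$ with $\|s-s_{m^\star}\|^2\le1$. We split it into layers, as in the isotonic regression of $(s_i^2)$. Start from $m_0=\emptyset$. Let $m_l$ maximize

$$d_l=\|s_{m_l\setminus m_{l-1}}\|^2\big/|m_l\setminus m_{l-1}|$$

among the subtrees with $m_{l-1}\subsetneq m_l\subset m^\star$, and stop when $m_L=m^\star$. By maximality, $d_1\ge\dots\ge d_L$. Put $\mu_l=(1\vee d_l)^{-1/2}$ and

$$x=\sum_{l\le L}\mu_l\,s_{m_l\setminus m_{l-1}}=\mu_Ls_{m_L}-\sum_{l<L}(\mu_{l+1}-\mu_l)\,s_{m_l}. \tag{3.1}$$

For any subtree $m$, the set $m_{l-1}\cup(m\cap m_l)$ is a subtree. Hence the sum of the $s_i^2$ over $m\cap(m_l\setminus m_{l-1})$ is at most $d_l$ times the size of that set. This shows that $x$ is flat. If $m_q$ is the union of the layers with $d_l\ge1$, then

$$\|x\|^2=|m_q|+\|s_{m^\star\setminus m_q}\|^2\ge a(s,1)-1 .$$

If $\mathcal T$ is solid, it contains $x/2$. In the convex case, the absolute values of the coefficients on the right of (3.1) sum to at most $2$. It is then enough to check that $s_m\in\mathcal T$ for every subtree $m$.

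Take $J$ larger than the levels of $m$. Choose independent fair bits at the nodes outside $m$ of level less than $J$, and zero bits elsewhere. Then $\mathbb E s^\omega\in\mathcal T$. Since $\omega_v$ is independent of $g(v)$, this vector agrees with $s_m$ on the levels less than $J$. Its remaining part has norm at most $(\sum_{i\ge2^J}s_i^2)^{1/2}$. Let $J\to\infty$ and use the fact that $\mathcal T$ is closed. □

**Lemma 3.** *Let $x$ be flat and supported on the levels less than $J$. Let $X=x^\omega$, with independent fair bits on those levels. If $\|x\|^2=\|y\|^2=E$, then*

$$\mathbb P[\langle X,y\rangle\ge E/2]\le2e^{-E/8192}.$$

*Proof.* We have $\langle X,y\rangle=\sum_v(-1)^{\omega_v}x_vy_{g(v)}$. The sets

$$H=\{v:x_v^2>128\},\qquad H'=\{v:y_v^2>128\}$$

each have at most $E/128$ elements. Let $\Gamma=\{v\in H:g(v)\in H'\}$.

Order the nodes increasingly. The sum over $v\notin\Gamma$ is then a martingale, whose increments are fair signs times predictable coefficients. The squares of these coefficients sum to at most $256E$. By the Azuma–Hoeffding argument, this sum reaches $E/4$ with probability at most $e^{-E/8192}$.

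If the sum over $\Gamma$ reaches $E/4$, then $\|x_\Gamma\|^2\ge E/16$ by the Cauchy–Schwarz inequality. Write $\bar A$ for the smallest subtree containing a set $A$. Flatness gives $|\bar\Gamma|\ge E/16$.

Fix $A\subset H$ with $|\bar A|\ge E/16$, and fix $A'\subset H'$. If $g(A)=A'$, then $g(\bar A)=\bar A'$. At each node $v$ of $\bar A$ with exactly one child in $\bar A$, this determines $\omega_v$ from $g(v)$. Since $\bar A$ has at most $|A|$ leaves, there are at least $|\bar A|-2|A|$ such nodes. Therefore

$$\mathbb P[g(A)=A']\le2^{-E/16+E/64}.$$

There are at most $2^{E/64}$ pairs $(A,A')$. So the sum over $\Gamma$ reaches $E/4$ with probability at most $2^{-E/32}$. □

### 3.3. End of the proof of Theorem 3

Let $\mathcal T$ be homogeneous and $s\in\mathcal T$. Take $x$ from Lemma 2, and $X$ and $E$ as in Lemma 3. Put $\kappa^2=2^{-15}$. The law of $\kappa X$ is a prior on $\mathcal T$.

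If two independent copies of $X$ fall in one ball of radius $\sqrt E/2$, their scalar product is at least $E/2$. By Lemma 3, $X$ falls in any given ball of that radius with probability at most $\sqrt2\,e^{-2\kappa^2E}$.

Let $P$ be the joint law of $(X,Y)$ under the prior. Let $P_0$ be their joint law when $Y$ is pure noise, independent of $X$. The Kullback–Leibler divergence $K(P,P_0)$ equals $\kappa^2E/2$. For any estimator $\hat s$, the event

$$\Omega=\{\|\hat s-\kappa X\|\le\kappa\sqrt E/2\}$$

satisfies $P_0(\Omega)\le\sqrt2\,e^{-2\kappa^2E}$. Fano's inequality, in the form

$$P(\Omega)\log(1/P_0(\Omega))\le K(P,P_0)+\log2,$$

gives $P(\Omega)\le1/2$ once $E$ exceeds a universal constant. In that case $R_M(\mathcal T,1)\ge\kappa^2E/8$. In all cases,

$$a(s,1)\le C\,[R_M(\mathcal T,1)+1]. \tag{3.2}$$

Now let $\mathcal T$ be monotone and $s\in\mathcal T$. Let $s'$ and $s''$ be the branches of $s$ starting at nodes $2$ and $3$, each moved up so as to start at the root. Every coefficient moves to an earlier level, so $\mathcal T$ contains the smallest solid homogeneous set containing $s'$ and $s''$. Hence (3.2) holds for both of these vectors. We conclude from $a(s,1)\le1+a(s',1)+a(s'',1)$. □

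## 4. A lower bound for the price of adaptation

The loss of a constant in Theorem 3 is not a defect of the estimator.

**Theorem 4.** *There is a universal $c_0>0$ with the following property. For every estimator $\hat s$ and every $K>0$, some solid homogeneous set $\mathcal T$ satisfies*

$$\sup_{s\in\mathcal T}\mathbb E_s\|\hat s-s\|^2>(1+c_0)R_M(\mathcal T,\varepsilon)+K\varepsilon^2 .$$

We use a special case of Theorem 1 of Dalalyan and Salmon (2012). Suppose we are given $q$ diagonal linear estimators on $\mathbb R^n$, with entries in $[0,1]$, and that the noise has unit variance. Then there is an estimator whose risk at every point is at most the smallest of their risks plus $8\log q$.

*Proof.* Let $H=672$ and $N=2^j$. For $v$ in level $j$ and $1\le l\le H$, call the set of descendants of $v$ in level $j+l$ a *cluster*. There are $HN$ clusters.

For $s$ supported on the clusters, consider the product of the balls $\{\|t_\Gamma\|\le\|s_\Gamma\|\}$ over all clusters $\Gamma$, with zero coordinates elsewhere. Let $\mathcal T_s$ be the union of its images under compositions of swaps. This set is solid and homogeneous. Only the swaps at levels less than $j$ have any effect, so there are at most $2^N$ images. On each image, a diagonal linear estimator has risk at most

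$$Q(s)=\sum_\Gamma\frac{|\Gamma|\,\|s_\Gamma\|^2}{|\Gamma|+\|s_\Gamma\|^2}.$$

Aggregating these estimators gives

$$R_M(\mathcal T_s,1)\le Q(s)+6N. \tag{4.1}$$

Now draw the clusters of $s$ independently. On a cluster of size $n$, take $s_\Gamma\sim\mathcal N(0,wI_n)$, with $w$ uniform on $\{1,1+n^{-1/2}\}$. Put $\gamma_\Gamma=w/(1+w)$ and $Q_0=\sum_\Gamma|\Gamma|\,\mathbb E\gamma_\Gamma$. Jensen's inequality gives $\mathbb EQ(s)\le Q_0$, while the Bayes risk equals

$$Q_0+\sum_\Gamma\mathbb E\big[\|Y_\Gamma\|^2\operatorname{Var}(\gamma_\Gamma\mid Y_\Gamma)\big]. \tag{4.2}$$

Let $p_0$ and $p_1$ be the two possible densities of $Y_\Gamma$. They are centered Gaussian, with variances $2$ and $2+n^{-1/2}$ per coordinate. The function $\sqrt{p_0p_1}$ is a multiple of a centered Gaussian density with variance at least $2$, and its integral is at least $(1-1/(16n))^{n/4}\ge(15/16)^{1/4}$. The two values of $\gamma_\Gamma$ differ by at least $1/(6\sqrt n)$. By the Cauchy–Schwarz inequality, each term of the sum in (4.2) is at least

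$$\frac1{72n}\int\|y\|^2\frac{p_0p_1}{p_0+p_1}\ \ge\ \frac1{72n}\,\frac{\big(\int\|y\|^2\sqrt{p_0p_1}\big)^2}{\int\|y\|^2(p_0+p_1)}\ \ge\ \frac1{96}.$$

So the Bayes risk is at least $Q_0+7N$.

If the conclusion failed for all the sets $\mathcal T_s$, integrating (4.1) would give

$$Q_0+7N\le(1+c_0)(Q_0+6N)+K .$$

Since $Q_0+6N\le2^{H+2}N$, this is false for $c_0=2^{-H-3}$ and $N>2K$. □

The argument is only qualitative, and we do not know the best value of $c_0$.

## 5. The borderline Besov bodies

Let $0<p<2$, $\alpha=1/p-1/2$, $r>0$ and $a_i=R(1+\log i)^{-r}$. Apart from finitely many free coordinates, which do not affect the asymptotics, $\mathcal E(p,a)$ is the borderline body of BM's Sect. 6.3.5. It is monotone, so $\tilde s$ attains its minimax risk with the exact constant, without knowing $p$, $r$ or $R$. The value of that risk can be computed directly.

**Proposition 2.** *For fixed $p$ and $r$, as $x=R/\varepsilon\to\infty$,*

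$$\frac{R_M(\mathcal E(p,a),\varepsilon)}{\varepsilon^2}\sim
\begin{cases}
(2^rx)^{2/(2r+1)}&\text{if } r\le\alpha,\\[1ex]
\Big[x\,\dfrac{(2\alpha)^\alpha}{r^r}\Big(\dfrac{r-\alpha}{p\log x}\Big)^{r-\alpha}\Big]^p&\text{if } r>\alpha.
\end{cases}$$

*Proof.* Let $D=\lceil x^p(\log x)^{-pr-1}\rceil$, which is negligible compared with the announced value. Keep $Y_i$ for $i\le D$. For $i>D$, apply soft thresholding at the level $\lambda_i$ given by

$$\lambda_i^2=2\log(i/D)+4\log\log(3i).$$

On the body we have $|s_i|\le a_i$, and $p\alpha=1-p/2$. By (2.6), the maximal risk is at most

$$CD+\sup_{i>D}\ a_i^p\,\min\{a_i^2,\ 1+\lambda_i^2\}^{p\alpha}. \tag{5.1}$$

With $t=1+\log i$, we have $a_i=xt^{-r}$ and $1+\lambda_i^2=2(t-p\log x)+o(t)$, uniformly in $i>D$.

Suppose $r\le\alpha$. The function $(xt^{-r})^p\min\{x^2t^{-2r},2t\}^{p\alpha}$ is maximal at the point $t^\star$ where $x^2t^{-2r}=2t$. Its value there is $2t^\star=(2^rx)^{2/(2r+1)}$, which gives the upper bound. For the lower bound, fix $\gamma<1$. The body contains every spike of height $\gamma\sqrt{2t^\star}$ located among the first $\lfloor e^{t^\star-1}\rfloor$ coordinates. Lemma 1(ii) gives a risk of at least $(1-o(1))\,2\gamma^2t^\star$, and we let $\gamma\to1$.

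Suppose $r>\alpha$. The function $t^{-r}(t-p\log x)^\alpha$ is maximal at $t^\star=rp\log x/(r-\alpha)$, and (5.1) gives the upper bound. For the lower bound, the body contains the $l_p$-ball of dimension $N=\lfloor e^{t^\star}\rfloor$ and radius $a_N$. By Donoho and Johnstone (1994b), in the form of Theorem 6 of BM, the minimax risk of this ball is equivalent to

$$a_N^p\,[2\log(N/a_N^p)]^{1-p/2},$$

provided that $a_N\to\infty$, $N/a_N^p\to\infty$ and $a_N^{-2}\log(N/a_N^p)\to0$. These conditions hold here, and the two bounds agree. □

*Remark.* The minimax risk divided by $R^2$ thus has exponent $4(r\wedge\alpha)/(2(r\wedge\alpha)+1)$ in $\varepsilon/R$. This answers the question raised after bound (6.32) of BM: that bound is not optimal, and neither is their (6.40).

For $r>\alpha$, the minimax risk exceeds their (6.39) by a factor of order $(\log x)^{1-p/2}$. The part of their Proposition 7 which asserts (6.39) on the borderline therefore needs a correction. The supremum over $k$ at the end of its proof is underestimated when $k$ is of the order of $J$. Their results for $\alpha>1/p-1/2$ are not affected.

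## References

Abramovich, F., Benjamini, Y., Donoho, D.L., Johnstone, I.M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. Ann. Statist. **34**, 584–653

Akakpo, N. (2012). Adaptation to anisotropy and inhomogeneity via dyadic piecewise polynomial selection. Math. Methods Statist. **21**, 1–28

Birgé, L., Massart, P. (2001). Gaussian model selection. J. Eur. Math. Soc. **3**, 203–268

Breiman, L., Friedman, J.H., Olshen, R.A., Stone, C.J. (1984). Classification and Regression Trees. Belmont: Wadsworth

Cavalier, L., Tsybakov, A.B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. Math. Methods Statist. **10**, 247–282

Cohen, A., Dahmen, W., Daubechies, I., DeVore, R. (2001). Tree approximation and optimal encoding. Appl. Comput. Harmon. Anal. **11**, 192–226

Dalalyan, A.S., Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. Ann. Statist. **40**, 2327–2355

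Donoho, D.L. (1997). CART and best-ortho-basis: a connection. Ann. Statist. **25**, 1870–1911

Donoho, D.L., Johnstone, I.M. (1994a). Ideal spatial adaptation by wavelet shrinkage. Biometrika **81**, 425–455

Donoho, D.L., Johnstone, I.M. (1994b). Minimax risk over $l_p$-balls for $l_q$-error. Probab. Theory Relat. Fields **99**, 277–303

Donoho, D.L., Johnstone, I.M. (1998). Minimax estimation via wavelet shrinkage. Ann. Statist. **26**, 879–921

Efroimovich, S.Yu., Pinsker, M.S. (1984). Learning algorithm for nonparametric filtering. Automat. Remote Control **11**, 1434–1440

Ignatiadis, N., Saha, S., Sun, D.L., Muralidharan, O. (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. J. Amer. Statist. Assoc. **118**, 987–999

Jiang, W., Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. Ann. Statist. **37**, 1647–1684

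Johnstone, I.M. (2019). Gaussian Estimation: Sequence and Wavelet Models. Book draft, Stanford University

Nemirovski, A.S. (2000). Topics in non-parametric statistics. In: Ecole d'Eté de Probabilités de Saint-Flour XXVIII, Lecture Notes in Mathematics 1738. Berlin: Springer

Neykov, M. (2022). On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329

Neykov, M. (2026). Fast near-optimal estimation over symmetric norm balls. arXiv:2606.01554

Pinsker, M.S. (1980). Optimal filtration of square-integrable signals in Gaussian noise. Problems Information Transmission **16**, 120–133

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. Proc. Second Berkeley Symp. Math. Statist. Probab., 131–148

Zhang, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. Ann. Statist. **33**, 54–100
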